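\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}

\title{The $57/32$ limit of size-dependent thresholds with a cutoff\\
in the Wang--Sitters rounding scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wang--Sitters scheme for graph balancing assigns each big job whose
fractional share reaches $2/3$, and rounds the other jobs by an arbitrary
Shmoys--Tardos slot matching. Shavit showed that its worst-case ratio is exactly
$11/6$ and that no other value of the threshold does better. He left open
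whether a stronger relaxation helps. We let the relaxation be arbitrary and let
the threshold depend on the job's size, keeping the arbitrary matching. Among
all threshold rules that leave jobs below some fixed fraction of the target
untouched, the best ratio is \emph{exactly} $57/32=1.78125$. An explicit rule
achieves it on a linear program of polynomial size, and even the convex hull of
the feasible schedules does no better. The best previous ratio for threshold
rounding was $(13-\sqrt{33})/4\approx1.814$. Without the restriction on small
jobs we prove a lower bound of $7/4$. We then allow the rule to replace a job's
share by any function of that share and the job's size. On the original
relaxation the best ratio becomes exactly $7/4$, so one closed-form reweighting
and one matching meet that relaxation's integrality gap. No such rule goes below
$5/3$ on any relaxation.
\end{abstract}

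\section{Introduction}

The Wang--Sitters scheme \cite{WS16} has three parts: a relaxation, a rule that
assigns some jobs outright, and a slot matching for the remaining jobs. Shavit
\cite{Sh26a} computed its worst-case ratio at every value of the rule's one
threshold, and found the minimum $11/6$ at the published value $2/3$. That
optimization varies a single number. This note varies the whole rule and the
whole relaxation. Strengthening the relaxation alone gains nothing. If the
threshold may also depend on the job's size, and sufficiently small jobs are
left alone, the constant falls to $57/32$ and stops there. A rule that shifts
shares gradually reaches $7/4$ with no strengthening at all.

\paragraph{Computational status.}
Both upper bounds are deterministic polynomial-time algorithms. The lower bounds
are explicit instances and use no complexity assumption. They apply to rules and
relaxations that cannot be computed efficiently as well.

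\medskip
An instance of \emph{graph balancing} consists of machines and jobs. Job $j$ has
a size $p_j>0$ and one or two allowed machines, and the aim is to minimize the
largest machine load. Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS14} gave a
$7/4$-approximation by an iterative rounding, showed that their relaxation has
integrality gap $7/4$, and proved that a ratio below $3/2$ is NP-hard. Jansen
and Rohwedder \cite{JR19} bounded the gap of the stronger configuration linear
program by $1.749$.

Wang and Sitters traded the ratio $7/4$ for a much shorter algorithm, built on
the rounding of Shmoys and Tardos \cite{ST93}. Schwartz and Yeheskel \cite{SY21}
made its threshold a function of the job's size and added cuts to the
relaxation. In that framework they reached $(13-\sqrt{33})/4\approx1.814$
\cite[Theorem~1]{SY21}. The earlier lower bounds,
\cite[Lemma~12]{SY21} and \cite{Sh26a,Sh26b}, concern a single threshold on the
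original relaxation. Shavit asks whether some relaxation between that one and
the configuration program improves the constant \cite[\S5]{Sh26a}, and more
broadly whether changing the relaxation moves it \cite[\S7]{Sh26a}.

\paragraph{Contributions.}
A \emph{rule} replaces each share by a function of that share and the job's
size. A \emph{seizure rule} either assigns a job outright or leaves it
unchanged; it need not be monotone in anything. It has a \emph{cutoff} if it
leaves unchanged all jobs below some fixed fraction of the target. Ratios are
measured against the optimum, over all valid matchings.

\begin{enumerate}
\item \textbf{No seizure rule with a cutoff beats $57/32$, on any relaxation}
(Theorem~\ref{thm:lower}). On the relaxations of \cite{EKS14} and \cite{SY21}
the cutoff is not needed. With no assumption on either the seizure rule or the
relaxation, the lower bound is $7/4$.

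\item \textbf{A threshold function with a cutoff achieves $57/32$}
(Theorem~\ref{thm:upper}). Its threshold for big jobs is $5/8$, and its
relaxation uses configurations of at most four jobs.

\item \textbf{General rules achieve exactly $7/4$ on the original relaxation,
and none beats $5/3$ on any relaxation} (Theorems~\ref{thm:soft}
and~\ref{thm:fivethirds}). Shavit \cite{Sh26b} showed that a better choice of
matching cannot turn the scheme into a simple $7/4$-approximation. A better rule
can.
\end{enumerate}

\begin{center}
\begin{tabular}{lcc}
\hline
Rule & Original relaxation & Best relaxation\\
\hline
Wang and Sitters' & $11/6$ \cite{Sh26a} & $11/6$\\
best seizure rule with a cutoff & in $[57/32,\ 11/6]$ & $\mathbf{57/32}$\\
best rule & $\mathbf{7/4}$ & in $[5/3,\ 7/4]$\\
\hline
\end{tabular}
\end{center}

\paragraph{Status of the results.}
No proof relies on computation. As in \cite{Sh26a}, the scheme runs at the least
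feasible target and the matching may be any valid one. For relaxations that
constrain each machine separately, which include the configuration program, our
lower bounds hold \emph{whichever} feasible solution the solver returns. For
other relaxations they use the worst feasible solution.

\section{Preliminaries}\label{sec:prelim}

Sizes are divided by the target $T$, so that $T=1$. A job is \emph{big} if its
size exceeds $\frac12$. A fractional assignment $x$ gives job $j$ a \emph{share}
$x_{ij}\ge0$ on each allowed machine $i$, with $\sum_i x_{ij}=1$.

\paragraph{Profiles and relaxations.}
A \emph{profile} $\pi$ is a finite list of jobs with sizes $p_j\in(0,1]$ and
shares $u_j\in[0,1]$. Its fractional load is $\ell(\pi)=\sum_jp_ju_j$. The
profile of machine $i$ lists the jobs allowed on it, with $u_j=x_{ij}$.

A \emph{configuration} is a set $C$ of jobs with total size $p(C)\le1$. A
profile is \emph{packable} if some random configuration $C$ has
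$\Pr[j\in C]=u_j$ for every $j$. Lowering a share preserves packability, since
the job can be deleted from $C$ at random. When we list a distribution of $C$,
any leftover probability goes to the empty set.

A \emph{relaxation} $Q$ gives, for each instance and target, a convex set of
fractional assignments containing every schedule that meets the target. We
require that all its fractional loads meet the target, that it is empty when
some job exceeds the target, and that a least feasible target exists. That
target is at most $\OPT$. We call $Q$ \emph{per-machine} if it tests each
machine's profile separately and accepts every packable profile. Valid cuts that
involve one machine at a time give such a relaxation; compare \cite{VW14}. We
use two families of examples.
\begin{itemize}
\item For $0\le\eta\le\frac12$, the relaxation $Q_\eta$ accepts $\pi$ if
$\ell(\pi)\le1$ and the jobs of size greater than $\eta$ form a packable
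profile. Thus $Q_0$ is the configuration program. The original relaxation of
\cite{EKS14,WS16} is $Q_{1/2}$, whose second condition says that the big shares
sum to at most $1$.
\item The relaxation $\LP_k$ of \cite{SY21} adds to $Q_{1/2}$ the cuts
$\sum_{j\in S}u_j\le|S|-1$ for all $S$ with $|S|\le k$ and $p(S)>1$.
\end{itemize}

\paragraph{The steps.}
A \emph{rule} is a function $\varphi:(0,1]\times[0,1]\to[0,1]$ with
\[
\varphi(p,0)=0,\qquad \varphi(p,u)+\varphi(p,1-u)=1 .
\]
In particular $\varphi(p,\frac12)=\frac12$. It is a \emph{seizure rule} if
$\varphi(p,u)\in\{0,u,1\}$ for all $p$ and $u$. It has \emph{cutoff} $\eta>0$ if
$\varphi(p,u)=u$ whenever $p\le\eta$.
\begin{description}
\item[Step 1.] Take a solution $x$ of $Q$ at the least feasible target.
\item[Step 2.] Give job $j$ the \emph{weight} $y_{ij}=\varphi(p_j,x_{ij})$ on
machine $i$. If the weight is $1$, the job is \emph{seized} by $i$ and scheduled
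there. If it is $0$, the job is \emph{dropped} from $i$. Otherwise the job
\emph{survives}.
\item[Step 3.] On each machine, lay out the survivors from $0$ as consecutive
half-open intervals of lengths $y_{ij}$, largest size first. Slot $z$ is
$[z-1,z)$. Take any \emph{valid matching}, meaning an assignment of all
survivors to distinct slots that their intervals meet.
\end{description}
The intersection lengths form a fractional matching that covers every survivor.
By integrality of the bipartite matching polytope, it is a convex combination of
valid matchings \cite{ST93}.

Wang and Sitters' rule is the seizure rule with cutoff $\frac12$ that seizes big
jobs of share at least $\frac23$. We write $R(\varphi,Q)$ for the supremum of
$\ALG/\OPT$ over instances, solutions $x$ and valid matchings, where $\ALG$ is
the resulting makespan.

\paragraph{Per-machine notation.}
Fix a rule and a profile $\pi$, and put $y_j=\varphi(p_j,u_j)$. The \emph{head}
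of slot $z$ is the survivor whose interval contains the point $z-1$. Its size is
$s_z$, with $s_z=0$ if there is no such survivor. Define
\[
Y(r)=\sum_{j:\,p_j>r}y_j,\qquad
\Lambda(\pi)=\int_0^1\lceil Y(r)\rceil\,dr,\qquad
\Delta(\pi)=\Lambda(\pi)-\ell(\pi).
\]
We call $\Delta(\pi)$ the \emph{excess}. The next lemma is the load bound of
\cite{ST93} written as an integral.

\begin{lemma}[slot formula]\label{lem:slots}
\leavevmode
\begin{enumerate}
\item[(i)] Distinct slots have distinct heads, and $\Lambda(\pi)$ is the total
size of the seized jobs and the heads. No valid matching loads the machine above
$\Lambda(\pi)$.
\item[(ii)] Adding jobs to $\pi$ does not decrease $\Lambda$. If the new jobs
have sizes at most $d$ and $\sum p_jy_j=V$, then $\Lambda$ grows by at least
$V-d$. It grows by exactly $V$ if they all have weight $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A half-open interval of length at most $1$ contains at most one integer, so the
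heads are distinct. Let $Z(r)$ be the weight of the survivors of size greater
than $r$. They occupy $[0,Z(r))$, so exactly $\lceil Z(r)\rceil$ of them are
heads. Each seized job of size greater than $r$ adds $1$ to $Y(r)$. Integrating
over $r$ gives the formula in (i). The load bound follows because a head is a
largest job meeting its slot.

In (ii), the new jobs add to $Y$ a function $Y'\ge0$ that vanishes for $r\ge d$
and has integral $V$. For $r<d$ use
$\lceil Y+Y'\rceil\ge\lceil Y\rceil+Y'-1$. If $Y'$ is integer-valued, then
$\lceil Y+Y'\rceil=\lceil Y\rceil+Y'$.
\end{proof}

In \cite{WS16} a small job of share $1$ stays in the slot structure. This makes
no difference below: such a job is then a head, and $\Lambda$ is the same.

\section{One bad machine gives a bad instance}\label{sec:realize}

Each lower bound in this note is a statement about one profile. The following
lemma turns it into a ratio against the optimum. Part~(i) uses the private
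partner machines and the pin of \cite{Sh26a}. Part~(ii) forces the shares by
filling every machine, as in \cite[Lemma~12]{SY21}, with a gadget that keeps the
optimum close to the target.

\begin{lemma}[realization]\label{lem:realize}
Let $\varphi$ be a rule, $Q$ a relaxation, and $\pi$ a profile with rational
shares and $\ell(\pi)=1$.
\begin{enumerate}
\item[(i)] If $\pi$ is packable, then $R(\varphi,Q)\ge\Lambda(\pi)$.
\item[(ii)] Suppose $Q$ is per-machine and accepts $\pi$. For every
$\varepsilon>0$ there is an instance with least feasible target $1$ and
$\OPT\le1+\varepsilon$ on which \emph{every} feasible $x$ has a valid matching
of makespan at least $\Lambda(\pi)$. In particular
$R(\varphi,Q)\ge\Lambda(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, job $j$ of $\pi$ is allowed on a common machine $0$ and on a
partner machine $A_j$ of its own.

(i) Add a job of size $1$ on a separate machine. Any configuration $C$ gives a
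schedule of makespan $1$, by sending $C$ to machine $0$ and the other jobs to
their partners. So $\OPT$ and the least feasible target both equal $1$. Average
these schedules over the distribution that packs $\pi$. By convexity the average
is feasible, and machine $0$ has profile $\pi$. Match the heads of machine $0$
to their slots and the other survivors to their partners. Machine $0$ then has
load $\Lambda(\pi)$.

(ii) Choose integers $K\ge\max\{2,1/\varepsilon\}$ and $N\ge1$ such that every
$Nu_j$ is an integer. The \emph{gadget} of $j$ consists of $A_j$ and new
machines $B_{j,1},\dots,B_{j,K}$. Besides $j$, it has these jobs:
\begin{itemize}
\item one job of size $1-p_j$ allowed only on $A_j$, omitted if $p_j=1$;
\item for each $l$, one job of size $1-(1-u_j)p_j/K$ allowed only on $B_{j,l}$;
\item for each $l$, $N$ \emph{link jobs} of size $p_j/(NK)$ allowed on $A_j$ and
$B_{j,l}$.
\end{itemize}
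Sending $j$ to $A_j$ and every link job to its $B$-machine gives
$\OPT\le1+1/K$.

\emph{Feasibility.} Every machine keeps the jobs allowed only on it. Let $A_j$
also take $j$ with probability $1-u_j$, and all its $NK$ link jobs otherwise.
Let $B_{j,l}$ also take a uniformly random set of $(1-u_j)N$ of its link jobs.
These are configurations of size exactly $1$, and each link job has shares $u_j$
and $1-u_j$. Together with $\pi$ on machine $0$ they give a feasible solution at
target $1$.

\emph{The shares on machine $0$ are forced.} That solution loads every machine
to exactly $1$, so the total size equals the number of machines. Hence no
smaller target is feasible, and every feasible $x$ loads every machine to
exactly $1$. The machines $B_{j,l}$ therefore hold link load $(1-u_j)p_j$ in
total. This leaves link load $u_jp_j$ on $A_j$, so $j$ has share $1-u_j$ there.
Thus machine $0$ has profile $\pi$.

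\emph{The matching.} If $j$ survives, it has positive weight on $A_j$, so some
valid matching $M_j$ sends it there. If $j$ does not survive, let $M_j$ be any
valid matching. The gadgets are disjoint, so using $M_j$ on the jobs of the
gadget of $j$, for every $j$, gives a valid matching. It leaves the slots of
machine $0$ empty. Now move the heads of machine $0$ into their slots.
\end{proof}

We call a lower bound \emph{forced} if it holds in the sense of part~(ii), that
is, however Step~1 chooses $x$. A bound obtained from packable profiles holds on
every relaxation and is forced on every per-machine one.

\begin{lemma}[padding]\label{lem:pad}
Let $\pi$ be packable with rational shares. Then $R(\varphi,Q)\ge\Lambda(\pi)$
for every rule $\varphi$ and relaxation $Q$. If $\varphi$ has a cutoff, then
$R(\varphi,Q)\ge1+\Delta(\pi)$. Both bounds are forced when $Q$ is per-machine.
\end{lemma}

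\begin{proof}
The conditions on a packing distribution form a rational linear system, so there
is one with rational probabilities. Fix $d>0$. To each configuration $C$ in its
support add new jobs of size at most $d$ and of total size $1-p(C)$. Give them
the probability of $C$ as their share. The new profile $\pi'$ is packable and
has $\ell(\pi')=1$ and $\Lambda(\pi')\ge\Lambda(\pi)$.

If $d$ is at most the cutoff, the new jobs have weights equal to their shares.
Lemma~\ref{lem:slots}(ii) then gives
$\Lambda(\pi')\ge\Lambda(\pi)+1-\ell(\pi)-d$. Apply Lemma~\ref{lem:realize} and
let $d\downarrow0$.
\end{proof}

This already answers Shavit's question when Step~2 is left as published.

\begin{corollary}\label{cor:ws}
Wang and Sitters' rule has ratio at least $\frac{11}6$ on every relaxation.
\end{corollary}

\begin{proof}
Let $\delta>0$ be small and rational. Take one job of size $1$ with probability
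$\frac13+\delta$, and a pair of jobs of size $\frac12$ with probability
$\frac13$. All three survive and their weights sum to $1+\delta$. So
$\Lambda=\frac32$, $\ell=\frac23+\delta$ and $\Delta=\frac56-\delta$. Apply
Lemma~\ref{lem:pad}.
\end{proof}

\section{No seizure rule with a cutoff beats \texorpdfstring{$57/32$}{57/32}}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\varphi$ be a seizure rule and $Q$ a relaxation. Then
$R(\varphi,Q)\ge\frac74$. Moreover $R(\varphi,Q)\ge\frac{57}{32}$ if at least
one of the following holds:
\begin{enumerate}
\item[(a)] $\varphi$ has a cutoff;
\item[(b)] $Q=Q_\eta$ for some $\eta>0$;
\item[(c)] $Q=\LP_k$ for some fixed $k$.
\end{enumerate}
These bounds are forced when $Q$ is per-machine.
\end{theorem}

The proof examines the rule at four sizes. Whatever it does there, some profile
of fractional load about $\frac{31}{32}$ or less is rounded to $\frac74$, or
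some profile is rounded to $2$.

\begin{proposition}[four sizes suffice]\label{prop:four}
Let $\varphi$ be a seizure rule, and let $\delta=1/(8N)$ for an integer $N\ge4$.
There is a packable profile with rational shares and sizes in
$\{\frac14,\frac12,\frac34,1\}$ that has $\Lambda\ge\frac74$ and
$\Delta\ge\frac{25}{32}-\delta$.
\end{proposition}

\begin{proof}
For $0<u<1$, call the pair $(p,u)$ \emph{kept} if $\varphi(p,u)\ge u$. Otherwise
$\varphi(p,u)=0$ and we call the pair \emph{dropped}. In that case a job of size
$p$ and share $1-u$ is seized. The letters $e$, $h$ and $q$ denote jobs of sizes
$1$, $\frac12$ and $\frac14$.

Suppose $(1,v)$ is kept for a rational $v\le\frac12$. Then we may assume:
\begin{enumerate}
\item[(K1)] $(\frac12,w)$ and $(\frac14,w)$ are kept for every rational
$w\in[v,1)$;
\item[(K2)] $(\frac34,v)$ is kept.
\end{enumerate}
Indeed, if (K1) fails at $(p,w)$, take $\{e\}$ with probability $v$ and a set of
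$1/p$ jobs of size $p$ with probability $1-w$. Those jobs are all seized, so
$\Lambda=2$ and $\Delta\ge1$. If (K2) fails, take $\{e\}$ with probability $v$
and a job of size $\frac34$ otherwise. Then $\Lambda=\frac74$ and
$\ell=\frac34+\frac v4\le\frac78$. Either profile proves the proposition.

\emph{Case 1: $(1,\frac38)$ is kept.} Use the distribution
\[
\begin{array}{c|cccc}
C&\{e\}&\{h_1,h_2\}&\{h_1,q_1,q_2\}&\{h_2,q_1,q_2\}\\ \hline
\text{probability}&\frac38&\frac5{32}-\frac\delta2&
\frac7{32}+\frac\delta2&\frac7{32}+\frac\delta2
\end{array}
\]
The probabilities sum to $\frac{31}{32}+\frac\delta2$. This sum is also $\ell$,
because each listed configuration has size $1$. The jobs $e,h_1,h_2$ have share
$\frac38$, and $q_1,q_2$ have share $\frac7{16}+\delta$. By (K1) all five are
kept. Hence $Y>0$ on $[\frac12,1)$, $Y\ge\frac98$ on $[\frac14,\frac12)$, and
$Y\ge2+2\delta$ on $[0,\frac14)$. So
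$\Lambda\ge\frac12+\frac24+\frac34=\frac74$, and
$\Delta\ge\frac{25}{32}-\frac\delta2$.

\emph{Case 2: $(1,\frac38)$ is dropped.} The pair $(1,\frac12)$ is kept. Walking
from $\frac38$ to $\frac12$ in steps of $\delta$, we find
$v\in[\frac38+\delta,\frac12]$ with $(1,v)$ kept and $(1,v-\delta)$ dropped. Put
$w=\frac34v+\frac1{32}$. Then
\begin{equation}\label{eq:vw}
v-w\ge\tfrac1{16}\ge2\delta,\qquad
(v-\delta)+2w>\tfrac38+\tfrac58=1 .
\end{equation}

\emph{(2a) $(\frac14,w)$ is dropped.} Take a job of size $\frac34$ and share
$v$, and four jobs of size $\frac14$ and share $1-w$. To pack them, take the
large job and one uniformly random small job with probability $v$, and all four
small jobs otherwise. Each small job then appears with probability
$1-\frac34v\ge1-w$. The small jobs are seized, and the large one is kept by
(K2). So $\Lambda=\frac74$ and $\ell=\frac34v+1-w=\frac{31}{32}$.

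\emph{(2b) $(\frac14,w)$ and $(\frac12,v-\delta)$ are kept.} Take $\{e\}$ with
probability $1-v+\delta$ and $\{h,q_1,q_2\}$ otherwise. Lower the shares of
$q_1,q_2$ to $w$, as \eqref{eq:vw} permits. The job $e$ is seized. So $Y=1$ on
$[\frac12,1)$ and $Y>1$ on $[\frac14,\frac12)$, and \eqref{eq:vw} gives $Y>2$ on
$[0,\frac14)$. Hence $\Lambda\ge\frac74$, while
\[
\ell=1-\tfrac12(v-w)+\tfrac\delta2\le\tfrac{31}{32}+\tfrac\delta2 .
\]

\emph{(2c) $(\frac14,w)$ is kept and $(\frac12,v-\delta)$ is dropped.} Use
\[
\begin{array}{c|cccc}
C&\{h_1,h_2\}&\{h_1,h_3\}&\{h_2,h_3\}&\{h_3,q_1,q_2\}\\ \hline
\text{probability}&1-v&\delta&\delta&v-2\delta
\end{array}
\]
and again lower the shares of $q_1,q_2$ to $w$. The jobs $h_1,h_2$ have share
$1-v+\delta$ and are seized. The job $h_3$ has share $v$ and is kept by (K1). So
$Y>2$ on $[\frac14,\frac12)$, and \eqref{eq:vw} gives $Y>3$ on $[0,\frac14)$.
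Hence $\Lambda\ge\frac74$, while
\[
\ell=1-\tfrac12(v-w)+\delta\le\tfrac{31}{32}+\delta .
\]
In all three subcases $\Delta\ge\frac74-\frac{31}{32}-\delta
=\frac{25}{32}-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi$ be the profile of Proposition~\ref{prop:four}. Lemma~\ref{lem:pad}
gives the bound $\frac74$, and under (a) it gives $\frac{57}{32}-\delta$.

Under (b), add to $\pi$ jobs of share $1$ and size at most $\eta$, of total size
$1-\ell(\pi)$. The relaxation $Q_\eta$ accepts the result. Every rule gives the
new jobs weight $1$, so the new profile has $\Lambda=1+\Delta(\pi)$. Apply
Lemma~\ref{lem:realize}(ii).

Under (c), fix $\lambda\in(\frac12,1)$. Apply Proposition~\ref{prop:four} to the
seizure rule $(p,u)\mapsto\varphi(\lambda p,u)$, and multiply all sizes by
$\lambda$. The resulting profile is packed by configurations of size at most
$\lambda$. Its excess under $\varphi$ is at least
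$\lambda(\frac{25}{32}-\delta)$. Raise its load to $1$ with new jobs of share $1$
and size at most $(1-\lambda)/k$. No new job is big, so $Q_{1/2}$ accepts the
profile.

Now let $|S|\le k$ and $p(S)>1$. The old jobs in $S$ have total size greater
than $\lambda$, so each of those configurations omits one of them. This gives
$\sum_{j\in S}u_j\le|S|-1$. Thus $\LP_k$ accepts the profile, and
Lemma~\ref{lem:realize}(ii) gives the bound
$1+\lambda(\frac{25}{32}-\delta)$.

Finally let $\delta\downarrow0$ and $\lambda\uparrow1$.
\end{proof}

\section{A threshold function that achieves \texorpdfstring{$57/32$}{57/32}}
\label{sec:upper}

Define
\[
t(p)=\begin{cases}
0,&p\le\frac15,\\[2pt]
\frac18,&\frac15<p\le\frac25,\\[2pt]
\frac{1+p}4,&\frac25<p\le\frac12,\\[2pt]
\frac38,&p>\frac12,
\end{cases}
\qquad\qquad
\varphi^*(p,u)=\begin{cases}
0,&u<t(p),\\
1,&u>1-t(p),\\
u,&\text{otherwise.}
\end{cases}
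\]
The function $t$ is nondecreasing, and $\varphi^*$ is a seizure rule with cutoff
$\frac15$.

\begin{theorem}\label{thm:upper}
Under $\varphi^*$, every profile accepted by $Q_{1/5}$ has
$\Lambda\le\frac{57}{32}$. Consequently $R(\varphi^*,Q_{1/5})=\frac{57}{32}$,
and this is the minimum of $R(\varphi,Q)$ over all seizure rules with a cutoff
and all relaxations.
\end{theorem}

The algorithm runs in polynomial time. A configuration in $Q_{1/5}$ has at most
four jobs, so the program has polynomial size. Apart from the load bound, its
constraints change only when $T$ reaches some $5p_j$ or a sum of at most four
sizes. They are constant on the left-closed intervals between these values. One
linear program per interval therefore finds the least feasible target.

\begin{proof}
The second sentence follows from the first, Lemma~\ref{lem:slots} and
Theorem~\ref{thm:lower}. Since $\ell\le1$, it suffices to prove
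$\Delta\le\frac{25}{32}$.

Call a job \emph{heavy} if its size exceeds $\frac25$, and \emph{light} if its
size lies in $(\frac15,\frac25]$. A seized heavy job has share greater than
$\frac58$, and a seized light job has share greater than $\frac78$. A heavy
survivor has share greater than $\frac7{20}$. Let $C$ be a random configuration
that packs the heavy and light jobs. We use three facts about it.
\begin{enumerate}
\item[(F1)] If a set $S$ of heavy and light jobs has $\sum_{j\in S}(1-u_j)<1$,
then $p(S)\le1$. Indeed, $S\subseteq C$ with positive probability by the union
bound.
\item[(F2)] Twice the total heavy share plus the total light share is at most
$4$. The same inequality holds for the numbers of such jobs in any
configuration.
\item[(F3)] Let $\frac{1-m}2<b\le m\le\frac12$, and let $N_r$ count the jobs of
size at least $r$ in a configuration. Then $N_b\le3$, because $b>\frac14$. If
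$N_m\ge1$ then $N_b\le2$, because $m+2b>1$. Hence $2N_b+N_m\le6$.
\end{enumerate}

\emph{Splitting the excess.} Let $Z(r)$ be the total share of the survivors of
size greater than $r$. Dropped jobs contribute only to $\ell$, so
\[
\Delta\le G+X,\qquad
G=\sum_{j\text{ seized}}p_j(1-u_j),\qquad
X=\int_0^1\bigl(\lceil Z(r)\rceil-Z(r)\bigr)\,dr .
\]
A seized job of size at most $\frac15$ has share $1$ and adds nothing to $G$.

If $s_z>0$, the survivors of size at least $s_z$ have total share greater than
$z-1$. The big shares sum to at most $1$, so $s_2\le\frac12$. Put
$\tau=t(s_1)$. The head $j_1$ of the first slot, if there is one, has share
$u_1\ge\tau$. So $\tau\le Z\le1$ on $[s_2,s_1)$, and
\begin{equation}\label{eq:X}
X\le(1-\tau)s_1+\tau s_2\le s_1 .
\end{equation}
Up to notation, this bound on $G+X$ is \cite[Lemma~8]{SY21}.

Let $\nu$ be the number of seized heavy jobs. By (F2), $\nu\le3$.

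\medskip
\emph{Three seized heavy jobs.} The configuration $C$ contains at most two of
them, and more than $\frac{15}8$ of them in expectation. So it contains two with
probability greater than $\frac78$, and then it has no room for another heavy or
light job. Every other such job therefore has share below $\frac18$ and is
dropped. Thus $X\le s_1\le\frac15$. By (F1) any two of the three have total size
at most $1$, so all three have total size at most $\frac32$. Hence
$\Delta\le\frac38\cdot\frac32+\frac15<\frac{25}{32}$.

\medskip
\emph{A reduction for $\nu\le2$.} Suppose $5-2\nu$ light jobs were seized.
Together with the seized heavy jobs they would have size greater than $1$ and
$\sum(1-u_j)\le\frac{5+\nu}8<1$, contradicting (F1). So at most $4-2\nu$ light
jobs are seized. By (F1) again, the seized heavy and light jobs have total size
at most $1$. In particular $G\le\frac38$.

We are therefore done if $X\le\frac{13}{32}$. By \eqref{eq:X} this holds when
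$s_1\le\frac25$. It also holds when $\frac25<s_1\le\frac12$ and
$s_2\le\frac{1-s_1}2$, for then $\tau=\frac{1+s_1}4$ and
\[
X\le(1-\tau)s_1+\tau\,\frac{1-s_1}2=\frac{1+6s_1-3s_1^2}8\le\frac{13}{32}.
\]
From now on we may assume
\begin{equation}\label{eq:assume}
s_1>\tfrac25,\qquad\text{and}\qquad
s_2>\tfrac{1-s_1}2\ \text{ if }\ s_1\le\tfrac12 .
\end{equation}

\medskip
\emph{Two seized heavy jobs.} Let their sizes be $a\ge a'$, so that
$a'\le\frac12$. No light job is seized. By (F2) the heavy survivors have total
share below $\frac34$, so $s_2\le\frac25$.

Put $m=\min\{a',s_1\}$. We claim that $s_2\le\frac{1-m}2$. Otherwise (F3)
applies with $b=s_2$. Counting both seized jobs and survivors, we have
$\E N_b>\frac54+1$ and $\E N_m>\frac54+\frac7{20}$. Then $\E[2N_b+N_m]>6$, a
contradiction. If $m=s_1$, the claim contradicts \eqref{eq:assume}. So
$m=a'<s_1$.

Next we claim that $a+s_1\le1$. If $s_1>\frac12$, then $u_1\ge\frac38$ and (F1)
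gives this. Suppose $s_1\le\frac12$ and $a+s_1>1$. Then $a>s_1$, and the seized
job of size $a$ is never in $C$ together with $j_1$. So $C$ contains one of the
two with probability greater than $\frac58+\frac7{20}=\frac{39}{40}$. By
\eqref{eq:assume}, (F3) applies with $s_1$ and $s_2$ in place of $m$ and $b$. It
gives $\E N_{s_2}\le2+\frac1{40}$, whereas $\E N_{s_2}>\frac54+1$. This proves
the claim.

By \eqref{eq:X} and the first claim,
\[
\Delta\le a\,t(a)+a'\,t(a')+(1-\tau)s_1+\tau\,\frac{1-a'}2 .
\]
The right side is nondecreasing in $a$. It is nondecreasing in $a'$ as well,
since $t(a')>\frac7{20}>\frac\tau2$. So we may replace $a$ by $1-s_1$, and $a'$
by $p=\min\{s_1,1-s_1\}\in(\frac25,\frac12]$. This gives
\[
\Delta\le
\begin{cases}
\frac38(1-p)+p+\frac\tau2(1-p)\ \le\ \frac{9+7p}{16},&s_1\le\frac12,\\[6pt]
2p\,t(p)+\frac{13}{16}(1-p)\ =\ \frac{13-5p+8p^2}{16},&s_1>\frac12.
\end{cases}
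\]
Both final expressions increase on $[\frac25,\frac12]$ and equal
$\frac{25}{32}$ at $p=\frac12$.

\medskip
\emph{One seized heavy job.} Let its size be $a$. The seized light jobs have
total size at most $1-a$, so $G\le\frac38a+\frac18(1-a)=\frac{1+2a}8$.

Suppose $s_1\le\frac12$. We claim that $a+s_2\le1$. Otherwise survivors of size
at least $s_2$ appear in $C$ only when the seized heavy job does not, an event
of probability below $\frac38$. Apply (F3) to the survivors in $C$, with $m=s_1$
and $b=s_2$. It gives $2+\frac7{20}<6\cdot\frac38$, which is false. So the claim
holds. Also $(1-\tau)s_1=\frac{(3-s_1)s_1}4\le\frac5{16}$. Therefore
\[
\Delta\le\frac{3-2s_2}8+\frac5{16}+\frac38s_2=\frac{11}{16}+\frac{s_2}8\le\frac34 .
\]

Suppose $s_1>\frac12$. By (F1), $s_1\le1-a$, so
$X\le\frac58(1-a)+\frac38s_2$. If no light job is seized, then
\[
\Delta\le\tfrac38a+\tfrac58(1-a)+\tfrac3{16}=\tfrac{13}{16}-\tfrac a4<\tfrac34 .
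\]
If a light job is seized, (F2) bounds the total share of the heavy survivors by
$\frac12(4-\frac54-\frac78)<1$. Then $s_2\le\frac25<a$, and
$\Delta\le\frac{1+2a}8+\frac58(1-a)+\frac38a=\frac34$.

\medskip
\emph{No seized heavy job.} Here $G\le\frac18$. If $s_1\le\frac34$, then
\eqref{eq:X} gives
$X\le\max\{\frac12,\ \frac58\cdot\frac34+\frac3{16}\}=\frac{21}{32}$, and we are
done. So let $s_1>\frac34$.

By (F1), $j_1$ fits in one configuration with any one or two seized light jobs.
If a light job is seized, it is therefore the only one, its size is below
$\frac14$, and $s_1<\frac45$. In that case
$\Delta\le\frac1{32}+\frac12+\frac3{16}=\frac{23}{32}$. So we may assume $G=0$.
If $s_2\le\frac25$, then $X\le\frac58+\frac3{20}<\frac{25}{32}$. There remains
the case $s_2\in(\frac25,\frac12]$, where we need the third slot.

The job $j_1$ is never in $C$ with another job of size at least $\frac14$. So
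$j_1$ and any one other heavy job have total share at most $1$. The survivors of
size at least $s_2$ have total share greater than $1$, so they include at least
two jobs besides $j_1$. Hence
\[
Z(r)\ge\tfrac38+2t(s_2)=\tfrac78+\tfrac{s_2}2\qquad\text{for }r<s_2 .
\]
Moreover $s_3\le\frac{1-s_2}2$. Otherwise apply (F3), with $m=s_2$ and $b=s_3$,
to the survivors in $C$ other than $j_1$. Both counts vanish when $j_1\in C$, so
\[
2(2-u_1)+(1-u_1)<6(1-u_1).
\]
This says $u_1<\frac13$, contradicting $u_1\ge\frac38$.

Now integrate separately over $[s_2,1)$, $[s_3,s_2)$ and $[0,s_3)$. On the
middle interval $\lceil Z\rceil=2$, so
\[
X\le\tfrac58(1-s_2)+\bigl(\tfrac98-\tfrac{s_2}2\bigr)(s_2-s_3)+s_3 .
\]
The right side increases with $s_3$. At $s_3=\frac{1-s_2}2$ it equals
$(9+13s_2-12s_2^2)/16$. This increases for $s_2\le\frac12$ and equals
$\frac{25}{32}$ at $s_2=\frac12$.
\end{proof}

\section{General rules reach \texorpdfstring{$7/4$}{7/4}, and none beats
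\texorpdfstring{$5/3$}{5/3}}\label{sec:soft}

Proposition~\ref{prop:four} uses one property of seizure rules: a share that is
reduced at all is reduced to zero. Without that restriction the original
relaxation supports a ratio below $\frac{57}{32}$.

Let $\varphi^\circ(p,u)=u$ for $p\le\frac12$. For $p>\frac12$, let
$\varphi^\circ(p,u)$ be the point closest to $2u-\frac12$ in the interval
\[
\bigl[\max\{0,\ 1-2p(1-u)\},\ \min\{1,\ 2pu\}\bigr].
\]
This interval contains $u$, and it is $\{0\}$ when $u=0$. Replacing $u$ by $1-u$
reflects both the interval and the point $2u-\frac12$ about $\frac12$. So
$\varphi^\circ$ is a rule. For a job of size $1$, the weight rises linearly from
$0$ at share $\frac14$ to $1$ at share $\frac34$.

Applying a nonlinear function to fractional values before rounding is a standard
device, used for instance in \cite{GW94}. The ratio $\frac74$ itself is due to
\cite{EKS14}. What the next theorem adds is that a single slot matching achieves
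it, whichever valid matching is taken.

\begin{theorem}\label{thm:soft}
$R(\varphi^\circ,Q_{1/2})=\frac74$. Every rule $\varphi$ has
$R(\varphi,Q_{1/2})\ge\frac74$, and this bound is forced.
\end{theorem}

\begin{proof}
\emph{The upper bound.} Fix a profile accepted by $Q_{1/2}$. For a big job put
$D_j=p_ju_j-\frac12y_j$. This is nonnegative because $y_j\le2p_ju_j$. The other
jobs have $y_j=u_j$, so
\[
\int_0^{1/2}\lceil Y\rceil\le\tfrac12+\int_0^{1/2}Y
=\tfrac12+\ell-\sum_{j\text{ big}}D_j .
\]
It therefore suffices to show that
\begin{equation}\label{eq:top}
\int_{1/2}^1\lceil Y\rceil\le\tfrac14+\sum_{j\text{ big}}D_j .
\end{equation}

List the big jobs of positive weight by nonincreasing size. If there are none,
\eqref{eq:top} is trivial. Call a listed job \emph{raised} if
$y_j>2u_j-\frac12$. Its weight is then the lower endpoint $1-2p_j(1-u_j)$, so
$D_j=p_j-\frac12$. A listed job that is not raised has
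$D_j\ge\frac14-u_j(1-p_j)\ge p_j-\frac34$. Thus every listed job has
$D_j\ge p_j-\frac34$.

Any set of listed jobs that are not raised has total weight at most $1$. This is
clear for one job. For $n\ge2$ jobs the weight is at most
$2\sum u_j-\frac n2\le1$, since the big shares sum to at most $1$.

Let $a$ be the first listed job. If the total listed weight is at most $1$, the
integral in \eqref{eq:top} is $p_a-\frac12\le\frac14+D_a$. Otherwise let
$b\ne a$ be the job at which the running weight first exceeds $1$. The total
listed weight is at most $2\ell\le2$, so the integral equals $p_a+p_b-1$. Some
job $c$, no later than $b$ in the list, is raised. If $c=a$, then
$D_a+D_b\ge p_a+p_b-\frac54$. If $c\ne a$, then
$D_a+D_c\ge p_a+p_c-\frac54\ge p_a+p_b-\frac54$. Either way \eqref{eq:top}
holds.

\emph{The lower bound.} Fix $\varphi$ and $\delta=1/(4N)$ for a positive integer
$N$. We find a profile with one big job, $\ell\le1$ and
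$\Delta\ge\frac34-\delta$. Padding it with small jobs of share $1$, as in
Theorem~\ref{thm:lower}(b), then gives the bound.

If $\varphi(1,\frac14)>0$, take a single job of size $1$ and share $\frac14$.
Otherwise there is a rational $u\in[\frac14,\frac12-\delta]$ with
$\varphi(1,u)=0<\varphi(1,u+\delta)$. Put $w=2u-\frac12$. Take one job of size
$1$ and one of size $\frac12$. Give them shares $1-u$ and $w$ if
$\varphi(\frac12,w)>0$, and shares $u+\delta$ and $1-w$ otherwise. In both cases
one job has weight $1$ and the other has positive weight. So $\Lambda=\frac32$,
while $\ell\le\frac34+\delta$.
\end{proof}

\begin{theorem}\label{thm:fivethirds}
Every rule $\varphi$ and every relaxation $Q$ satisfy $R(\varphi,Q)\ge\frac53$.
The bound is forced when $Q$ is per-machine.
\end{theorem}

\begin{proof}
Fix an odd $n\ge5$, and put $d=1/n$, $P=1-d$, $H=P/2$ and $n'=(n+1)/2$. Then
\[
P+d=2H+d=H+n'd=1 .
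\]
Call jobs of size $d$ \emph{grains}. By Lemma~\ref{lem:pad} it suffices to find
a packable profile with rational shares and $\Lambda\ge\frac53-3d$, and then let
$n\to\infty$. We count the grains' contribution to $\Lambda$ by
Lemma~\ref{lem:slots}(ii). Consider the shares $v_i=\frac12(1-d)^i$ for
$i\ge0$.

Suppose $\varphi(P,v_i)>0$ for some $v_i\le\frac14$. Take a job of size $P$ and
share $v_i$, and $3(n-1)/2$ grains of share $\frac12$. To pack them, take a
uniformly random set of $n$ grains whenever the large job is absent. Each grain
then appears with probability at least $\frac34\cdot\frac23=\frac12$. The grains
have weight $\frac12$, so $\Lambda\ge P+\frac34(1-d)-d\ge\frac74-3d$.

Otherwise, since $\varphi(P,v_0)=\frac12$, there are consecutive terms
$v\le\frac12$ and $u=(1-d)v$ with $\varphi(P,u)=0<\varphi(P,v)$. We may assume
$\varphi(H,v)>0$. If not, take a job of size $P$ with probability $v$ and two
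jobs of size $H$ otherwise, which gives $\Lambda=2P$. Put $\psi=\varphi(d,u)$.

\emph{A profile that is bad when $\psi$ is small.} Use a job of size $P$ and $n$
grains. With probability $v$ take the large job and one uniformly random grain.
Otherwise take all the grains. Each grain has share $1-v+dv=1-u$, and hence
weight $1-\psi$. So
\[
\Lambda\ge P+(1-\psi)-d=2-\psi-2d .
\]

\emph{A profile that is bad when $\psi$ is large.} It has $n'$ grains of share
$u$. If $\varphi(H,u)>0$, take a job of size $P$ with probability $1-u$, and
otherwise a job of size $H$ with all the grains. The first job is seized and the
second has positive weight.

If $\varphi(H,u)=0$, use three jobs $h_1,h_2,h_3$ of size $H$. Take
$\{h_1,h_2\}$, $\{h_1,h_3\}$ and $\{h_2,h_3\}$ with probabilities $1-v$, $dv$
and $dv$, each time adding one uniformly random grain. With the remaining
probability $u-dv$, take $h_3$ and all the grains. A grain appears with
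probability at least $u-dv+\frac1{2n'}$. This is at least $u$, since
$dv\le\frac1{2n}$, so we may lower the grains' shares to $u$. The jobs $h_1,h_2$
have share $1-u$ and are seized. The job $h_3$ has share $v$ and positive
weight.

In both versions the jobs other than grains give $\Lambda=3H$ on their own.
Hence
\[
\Lambda\ge3H+n'd\psi-d\ge\tfrac32+\tfrac\psi2-\tfrac52d .
\]
Finally, $\max\{2-\psi,\ \frac32+\frac\psi2\}\ge\frac53$ for every $\psi$.
\end{proof}

\section{Relation to Schwartz and Yeheskel}\label{sec:sy}

Size-dependent thresholds, and their use together with a stronger relaxation,
are the idea of \cite{SY21}. Their Algorithm~2 seizes a job when its share
exceeds $f(p)$, for a nonincreasing function $f$ with values in $[\frac12,1]$.
Our $\varphi^*$ is the choice $f=1-t$. Fact (F1) is their family of cuts. The
improvement from $1.814$ to $1.78125$ comes from the choice of $t$, the counting
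inequalities (F2) and (F3), and the bounds they give on the second and third
slots. We do not claim that $\LP_k$ suffices for Theorem~\ref{thm:upper}.

Their Lemma~12 shows that the analysis of a one-step function $f$ is tight
against the target. Theorem~\ref{thm:lower}(c) covers every $f$ on every
$\LP_k$, and it is measured against the optimum. Their model also has
orientation costs, and their last step takes a matching of minimum cost. That
choice does not avoid our instances. In Lemma~\ref{lem:realize}(ii), fix the
order of equal sizes and charge a cost only for sending a head of machine $0$ to
its partner. Every minimum-cost matching then loads machine $0$ to
$\Lambda(\pi)$.

\section{Summary of results}\label{sec:summary}

\paragraph{Proved.}
With an arbitrary valid matching in Step~3, no relaxation improves Wang and
Sitters' own rule (Corollary~\ref{cor:ws}). Over all relaxations and all seizure
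rules with a cutoff, the best ratio is exactly $\frac{57}{32}$, and a
polynomial-time algorithm achieves it (Theorems~\ref{thm:lower}
and~\ref{thm:upper}). Over all rules, the best ratio on the original relaxation
is exactly $\frac74$ (Theorem~\ref{thm:soft}). On any relaxation it is at least
$\frac53$ (Theorem~\ref{thm:fivethirds}). These results concern one family of
roundings, and neither of our algorithms has a smaller ratio than that of
\cite{EKS14}.

\paragraph{Not determined here.}
For seizure rules with no cutoff on the configuration program, our bounds leave
the interval $[\frac74,\frac{57}{32}]$. The padding jobs of Lemma~\ref{lem:pad}
can have small shares, and such a rule may drop them. For general rules on the
configuration program they leave $[\frac53,\frac74]$. Our lower bounds also do
not cover a Step~3 that minimizes the makespan, or a Step~2 that considers
several jobs together.

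\end{document}
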